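\documentclass[10pt,letterpaper]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OH}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{\sf The exact almost sure rate of regression operator estimation for continuous time functional data with missing at random response}
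\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a generalized regression operator at a point, when a functional predictor is recorded during $[0,T]$ and the response is missing at random. For stationary ergodic data, Chaouch and La\"ib bounded the almost sure error of a kernel estimator by $\OH(h_T^\beta+\sqrt{\log T/(T\phi(h_T))})$, where $\phi$ is the small ball function. We determine the best possible almost sure rate, together with its constant. This rate $r_T$ is defined by a weighted count of well separated instants at which the predictor is near the target and the response is observed. It requires no stationarity, mixing or small ball condition. If the errors are centred given the design and the past beyond a fixed lag, a weighted average has error at most $(1+o(1))r_T$ almost surely. For every right-continuous design that keeps returning near the target, no estimator can lower the constant $1$. If the errors may influence the future design, the order $r_T$ is still attained, without knowledge of the smoothness. Under the conditions of Chaouch and La\"ib this replaces $\log T$ by $\log\log T$, and for diffusive predictors it gains a power of $T$. Conditional distribution functions and quantiles are also treated.

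\bigskip
\noindent{\bf Keywords}: Almost sure minimax rate, continuous time processes, ergodic processes, exact constant, functional data, iterated logarithm, missing at random.
\end{abstract}

\section{Introduction}\label{intro}

Let $(X_t,Y_t,\zeta_t)_{t\ge0}$ be a measurable process recorded during $[0,T]$. The predictor $X_t$ lies in a semi-metric space $({\cal E},d)$, typically a space of curves, and is always available. The real response $Y_t$ is available only when the indicator $\zeta_t$ equals one. It is {\it missing at random} (MAR) if $Y_t$ and $\zeta_t$ are independent given $X_t$. We call $(X,\zeta)$ the {\it design}. Given a Borel function $\psi_y$, the quantity to estimate is
$$m_\psi(x,y)=\E(\psi_y(Y_t)\mid X_t=x),$$
which covers conditional means and conditional distribution functions.

In discrete time, kernel regression for ergodic functional data was developed by \cite{LL10,LL11}, and \cite{Ling15} allowed MAR responses. For recent almost complete rates under strong mixing, see \cite{MT26}. In continuous time, irregular paths can accelerate kernel estimators of mixing processes; see \cite{B98} and, for functional predictors, \cite{CM14}. Our starting point is Theorem 3.1 of \cite{CL21}. It concerns a stationary ergodic process whose conditional and unconditional small ball probabilities are of order $\phi(h)$, a $\beta$-H\"older operator, and responses with conditional moments of all orders. It states that the kernel estimator $\widehat m_{\psi,T}$ obtained by integrating over $[0,T]$ satisfies, almost surely (a.s.),
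\begin{equation}\label{old}
\widehat m_{\psi,T}(x,y)-m_\psi(x,y)=\OH(h_T^\beta)+\OH\left(\sqrt{\frac{\log T}{T\phi(h_T)}}\right).
\end{equation}

Several earlier results bear on how far (\ref{old}) can be improved. \cite{H84} proved a law of the iterated logarithm for kernel regression with independent real data. \cite{DG11} dispensed with ergodicity by using a random rate based on occupation times. They work in discrete time with subgaussian martingale errors, and give upper bounds in probability, up to constants and with a full logarithm. For independent data, design-dependent pointwise minimax rates are in \cite{G04}, and exact constants for the sup-norm risk are in \cite{K93} and \cite{G05}. Lower bounds with an iterated logarithm go back to \cite{F64}. \cite{DH24} obtained such bounds, up to constants, for time-uniform estimation of regular parameters from independent observations. We know of no published result that identifies the optimal almost sure rate in the continuous time problem.

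The present paper identifies this rate and its constant, design by design. The bound (\ref{old}) measures information by the {\it time spent} near $x$. When errors may be dependent over a lag $\delta$, a brief visit to $x$ is worth as much, in the worst case, as a visit of length $\delta$. What matters is therefore the {\it number of $\delta$-separated visits}, weighted by their closeness. We show that an average over a suitably chosen separated set attains the corresponding rate $r_T$ with constant $1$ (Theorem \ref{thm1}). We then construct, from any given right-continuous design, a Gaussian noise for which the whole continuous record does not allow a smaller constant (Theorem \ref{thm2}). Finally, the order $r_T$ is attained under hypotheses weaker than those of \cite{CL21} (Theorem \ref{thm3}), which gives a direct improvement of (\ref{old}) (Corollary \ref{cor1}). The estimators that achieve this differ from $\widehat m_{\psi,T}$.

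Section \ref{sec2} defines the rate and the estimator and lists the assumptions. Section \ref{sec3} states the results, Section \ref{sec4} computes the rate in examples, and Section \ref{sec5} deals with conditional quantiles. The proofs are in Section \ref{secProofs}.

\section{Framework and assumptions}\label{sec2}

Fix $x\in{\cal E}$, a value $y$, and positive constants $c,\beta,\sigma,\delta$. Write $m(\cdot)=m_\psi(\cdot,y)$ and
$$\eps_t=\psi_y(Y_t)-m(X_t),\qquad
D_t=\begin{cases}d(x,X_t)&\text{if }\zeta_t=1,\\ +\infty&\text{if }\zeta_t=0,\end{cases}
\qquad \rho_t=cD_t^\beta .$$
A finite set of instants is {\it separated} if any two of its points differ by more than $\delta$. Let ${\cal A}_T$ be the countable family of separated subsets of $\Q\cap[0,T)$. Put $\ell(r)=\log\log\max(1/r,e^e)$.

\begin{definition}
The visit count, the information and the rate at time $T$ are
\begin{equation}\label{info}
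N_T(h)=\max_{A\in{\cal A}_T}\#\{t\in A: D_t\le h\},\qquad
I_T(r)=\sup_{A\in{\cal A}_T}\sum_{t\in A}(r-\rho_t)_+^2,
\end{equation}
\begin{equation}\label{rate}
r_T=\inf\{r>0:\ I_T(r)\ge 2\sigma^2\ell(r)\}.
\end{equation}
\end{definition}

These quantities depend on the data only through the design. We use the $\sigma$-fields
$$\D=\sigma\big((X_s,\zeta_s):s\ge0\big),\qquad
\G_t=\sigma\big((X_s,\zeta_s):s\le t;\ Y_s:s<t-\delta\big),\qquad \G_t^*=\G_t\vee\D .$$

To define the estimator, let $s_k=\exp(-k/\log k)$ and $w_{k,t}=(s_k-\rho_t)_+$ for $k\ge3$. Let $T_k$ be the least integer $n$ with $I_n(s_k)>2\sigma^2\ell(s_k)$. In a fixed enumeration of the finite subsets of $\Q$, let $A_k$ be the first member of ${\cal A}_{T_k}$ on which all the weights $w_{k,t}$ are positive and
\begin{equation}\label{Vk}
2\sigma^2\ell(s_k)<V_k:=\sum_{t\in A_k}w_{k,t}^2\le2\sigma^2\ell(s_k)+1 .
\end{equation}
Such a set exists, because deleting a point lowers the sum by at most $s_k^2\le1$. With $k=k(T)$ the largest index such that $T_k\le T$, set
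\begin{equation}\label{estimator}
\widetilde m_T(x,y)=\frac{\sum_{t\in A_k}w_{k,t}\,\psi_y(Y_t)}{\sum_{t\in A_k}w_{k,t}},
\end{equation}
and set $\widetilde m_T(x,y)=0$ if there is no such index. This is a Nadaraya--Watson estimator with kernel $(1-u^\beta)_+$, computed at instants selected from the design. The shape of the weights is the classical one of minimax linear estimation \citep{SY78,D94}.

Our assumptions are labelled (H), to distinguish them from the assumptions (A) of \cite{CL21}.

\begin{itemize}
\item[(H1)] ({\bf Smoothness at $x$}) $|m(x')-m(x)|\le c\,d(x,x')^\beta$ for all $x'\in{\cal E}$.

\item[(H2)] ({\bf Errors}) There are $h_0>0$, $q\in(2,3]$ and $M<\infty$ such that, for each $t$, a.s.\ on $\{D_t\le h_0\}$,
$$\E(\eps_t\mid\G_t)=0,\qquad \E(\eps_t^2\mid\G_t)\le\sigma^2,\qquad \E(|\eps_t|^q\mid\G_t)\le M.$$

\item[(H2$^*$)] ({\bf Errors, exogenous design}) Condition (H2) holds with $\G_t^*$ in place of $\G_t$.

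\item[(H3)] ({\bf Recurrence}) For each $h>0$, $N_T(h)\to\infty$ a.s.\ as $T\to\infty$.
\end{itemize}

One more condition is used only to bound $r_T$ by a deterministic quantity. For $t\ge\delta$, let $\chi_t(h)$ be the indicator that $D_s\le h$ for some rational $s\in[t-\delta,t)$.

\begin{itemize}
\item[(H4)] ({\bf Ergodic lower bound}) There are a filtration $(\F_t)$ to which each $\chi_\cdot(h)$ is adapted, measurable versions of $P_t(h)=\E(\chi_t(h)\mid\F_{t-\delta})$, and a nondecreasing function $\kappa:(0,1]\to(0,\infty)$ such that
$$\liminf_{T\to\infty,\ h\to0}\ \frac1{T\kappa(h)}\int_\delta^TP_t(h)\,dt>0\quad\text{a.s.}$$
\end{itemize}

\subsection{Comments on the assumptions}

Condition (H2$^*$) implies (H2). It holds, for instance, if $\eps_t=U_t-U_{t-\delta}$ for a Brownian motion $U$ independent of the design. Condition (H2) also allows the error to influence the future design, as happens in forecasting.

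The lag in $\G_t$ matters. Taken literally at $r=t$, condition (A3)(i) of \cite{CL21} makes errors at distinct instants orthogonal. A measurable stationary square integrable process is continuous in mean square, so such errors vanish. Condition (H2) is weaker and does not have this defect.

Condition (H3) holds for every stationary ergodic design with $\PR(D_0\le h)>0$ for all $h>0$. Condition (H4) is a one-sided form of their (A2), with hitting probabilities in place of small ball probabilities. Lemma \ref{lem3} proves the first statement and shows that their assumptions imply (H1), (H2), (H3) and (H4).

\section{Main results}\label{sec3}

\subsection{Almost sure consistency rates}

\subsubsection{Pointwise consistency}

\begin{theorem}[Upper bound]\label{thm1}
Under (H1), (H2$^*$) and (H3), we have $r_T\to0$ and
$$\limsup_{T\to\infty}\frac{|\widetilde m_T(x,y)-m_\psi(x,y)|}{r_T}\le1\quad\text{a.s.}$$
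\end{theorem}

\subsubsection{Optimality of the rate and of the constant}

Take $\psi_y(Y)=Y$ and fix a design. Let ${\cal M}$ be the class of models $Y_t=m(X_t)+\eps_t$, defined on extensions of the probability space, in which $m$ satisfies (H1) and each $\eps_t$ is ${\cal N}(0,\sigma^2)$ and independent of $\G_t^*$. These models are MAR and satisfy (H2$^*$).

An {\it estimator} is a family $(\widehat m_T)$ in which $\widehat m_T$ is a functional of the design and of $(\zeta_tY_t)_{t\le T}$ that yields a random variable whenever it is applied to measurable processes. It may use $c,\beta,\sigma,\delta$, the law of the design, and even the future of the design. For a nondecreasing $\kappa:(0,1]\to(0,\infty)$, put
\begin{equation}\label{RT}
R_T(\kappa)=\inf_{0<h\le1}\left\{h^\beta+\sqrt{\frac{\ell(h)}{T\kappa(h)}}\right\}.
\end{equation}

\begin{theorem}[Lower bound]\label{thm2}
Suppose that (H3) holds and that $t\mapsto D_t\in[0,\infty]$ is right-continuous.
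\begin{itemize}
\item[(i)] For every estimator and every $\eta\in(0,1/2)$, there is a model in ${\cal M}$ under which
$$\limsup_{T\to\infty}\frac{|\widehat m_T-m(x)|}{r_T}\ge1-2\eta\quad\text{a.s.}$$
\item[(ii)] Suppose moreover that the design is stationary and ergodic, indexed by $\R$, and that for some nondecreasing positive $\kappa$ and some $a,C>0$,
\begin{equation}\label{S}
\E N_1(h)\le C\kappa(h),\quad \kappa(\lambda h)\le C\lambda^a\kappa(h)\quad(0<\lambda,h\le1),\qquad r_T=\OH_{a.s.}(R_T(\kappa)).
\end{equation}
Then the model in (i) can be chosen so that $(X,Y,\zeta)$ is stationary and ergodic.
\end{itemize}
If $\beta\le1$, then in both cases $m$ can be chosen with $|m(x')-m(x'')|\le c\,d(x',x'')^\beta$ on all of ${\cal E}^2$.
\end{theorem}

Thus, for every right-continuous design satisfying (H3),
\begin{equation}\label{minimax}
\inf_{(\widehat m_T)}\ \sup_{{\cal M}}\ \operatorname{ess\,sup}\ \limsup_{T\to\infty}\frac{|\widehat m_T-m(x)|}{r_T}=1 .
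\end{equation}
The same holds with ${\cal M}$ replaced by the class of all models satisfying (H1) and (H2$^*$).

\subsection{Sequential sampling schemes and unknown smoothness}\label{subsec-seq}

Whether an instant belongs to $A_k$ depends on later values of the design, which is why Theorem \ref{thm1} needs (H2$^*$). Under (H2) we select the instants sequentially.

Let $\TT\subset\Q\cap[0,\infty)$ be a deterministic locally finite grid, and let $u_k=e^{-\sqrt k}$ for $k\ge1$. Let $t_{k,1}$ be the first $t\in\TT$ with $D_t\le u_k$, and let $t_{k,i+1}$ be the first such $t$ exceeding $t_{k,i}+\delta$. Put
$$n_k(T)=\#\{i:t_{k,i}\le T\},\qquad j_k=\lfloor\log_2n_k(T)\rfloor,\qquad e_j=3\sigma\sqrt{2^{-j}\log j}.$$
Call $k$ {\it active} at time $T$ if $j_k\ge2$ and $k\le j_k^3$. Only finitely many indices are active. For active $k$, let $C_k$ be the closed interval of half-length $e_{j_k}$ centred at the average of $\psi_y(Y_{t_{k,i}})$, $1\le i\le2^{j_k}$. Starting from $0$, project successively on the active intervals in increasing order of $k$, and call the result $\check m_T(x,y)$. This rule is a variant of those of \cite{L90} and \cite{GN97}. It uses neither $c$ nor $\beta$.

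\begin{theorem}[Feedback and adaptation]\label{thm3}
Assume (H1), (H2) and (H3). There is a deterministic locally finite grid $\TT_0$, depending only on $\delta$ and on the law of $(D_t)$, such that for every grid $\TT\supset\TT_0$,
$$\limsup_{T\to\infty}\frac{|\check m_T(x,y)-m_\psi(x,y)|}{r_T}\le1+6\sqrt2\quad\text{a.s.}$$
\end{theorem}

\subsection{Deterministic rates}

\begin{proposition}\label{prop1}
Condition (H4) implies (H3) and $r_T=\OH_{a.s.}(R_T(\kappa))$. This remains true if $\ell(h)$ is replaced by $\log\log T$ in (\ref{RT}).
\end{proposition}

\begin{corollary}\label{cor1}
Assume (H1), (H2), and (H4) with $\kappa(h)\asymp\phi(h)$ as $h\to0$. These conditions hold under (A2)--(A3) of \cite{CL21} when $p(x)f(x)>0$. Then, with $\TT$ as in Theorem \ref{thm3} and for every $h_T\to0$,
$$\check m_T(x,y)-m_\psi(x,y)=\OH_{a.s.}(h_T^\beta)+\OH_{a.s.}\left(\sqrt{\frac{\log\log T}{T\phi(h_T)}}\right).$$
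\end{corollary}

Here $p(x)=\PR(\zeta_t=1\mid X_t=x)$, and $f(x)$ is defined by $F_x(h):=\PR(d(x,X_t)\le h)\sim f(x)\phi(h)$.

\begin{remark}{\rm
(i) In Corollary \ref{cor1}, one estimator satisfies the bound for all bandwidths at once, and a moment of order $q>2$ replaces moments of all orders. If $\phi$ is a power, the optimized bound has smaller order than that of (\ref{old}). If $\phi$ decays exponentially, the two have the same order. In either case $r_T$ is the optimal rate, and Section \ref{sec4} shows that it can be much smaller than both bounds.

(ii) Under (H2) alone, the order $r_T$ is optimal by Theorem \ref{thm2}, but we do not determine the best constant. Without (\ref{S}), the noise in Theorem \ref{thm2} need not be stationary. Uniformity in $x$ is not considered here.}
\end{remark}

\section{Examples}\label{sec4}

\subsection{Example 1: diffusive curves}

Let $X_t=\sum_{i\le\nu}Z_t^i\varphi_i$ and $x=\sum_{i\le\nu}z^i\varphi_i$, where the $\varphi_i$ are orthonormal in $L^2[0,1]$ and the $Z^i$ are independent stationary Ornstein--Uhlenbeck processes. Let $\zeta$ be an independent stationary irreducible Markov chain on $\{0,1\}$ with right-continuous paths. Since $F_x(h)\asymp h^\nu$, the bound (\ref{old}) is at best of order $(\log T/T)^{\beta/(2\beta+\nu)}$.

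Suppose that $\nu\ge3$. Let $L$ be the time that $Z$ spends in the open ball $B(z,h)$ during $[t-\delta/2,t]$. Condition on the design before $t-\delta$, on the event $\{|Z_{t-\delta}|\le1\}$. The Gaussian transition densities give $\E L\ge C^{-1}h^\nu$ and
$$\E L^2\le Ch^\nu\int_0^\delta\min(1,h^\nu u^{-\nu/2})\,du\le C'h^{\nu+2}.$$
So $\PR(L>0)\ge(\E L)^2/\E L^2$ is at least of order $h^{\nu-2}$. The conditional probability that $\zeta=1$ throughout $[t-\delta/2,t]$ is bounded below. By the ergodic theorem, (H4) holds with $\kappa(h)=h^{\nu-2}$, and hence
$$r_T=\OH_{a.s.}\left((\log\log T/T)^{\beta/(2\beta+\nu-2)}\right).$$
A gain of two dimensions is familiar from density estimation for diffusions \citep{DR07}. After hitting the closed ball of radius $h$, the process stays in $B(z,2h)$ for a time $h^2$ with probability bounded below. Thus $h^2\E N_1(h)\le CF_x(2h)$, and (\ref{S}) holds.

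Suppose that $\nu=1$, which up to scaling is the predictor in the second simulation of \cite{CL21}. Put $N_T^0=\lim_{h\downarrow0}N_T(h)$. By the subadditive ergodic theorem, a.s.,
$$\frac{N_T(h)}T\to\lambda(h):=\inf_n\frac{\E N_n(h)}n,\qquad
\frac{N_T^0}T\to\lambda:=\inf_n\frac{\E N_n^0}n=\inf_{h>0}\lambda(h).$$
We have $\lambda>0$, because $Z$ hits $z$ while $\zeta=1$ in a positive fraction of the unit intervals. For $r\le ch^\beta$, Lemma \ref{lem1} gives $r^2N_T^0\le I_T(r)\le r^2N_T(h)$. Therefore $I_T(r_T)\sim\lambda Tr_T^2$, and
$$r_T\sim\sigma\sqrt{\frac{2\log\log T}{\lambda T}}\quad\text{a.s.}$$

\subsection{Example 2: quasi-periodic curves}

Let ${\cal E}$ consist of the curves $s\mapsto\cos2\pi(s+z_1)+\cos2\pi(2s+z_2)$, with $d$ the flat distance between the phases $z\in\R^2/\mathbb Z^2$. Let $X_t$ have phase $Z_0+t(1,\sqrt2)$ with $Z_0$ uniform, and take $\zeta\equiv1$ and $\delta<1$. This design is ergodic but determined by its past. It is not mixing and does not satisfy (A2).

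The phase passes $x$ once per unit of time. The $n$th closest approach is $\|u+n\sqrt2\|/\sqrt3$, where $\|\cdot\|$ is the distance to $\mathbb Z$ and $u$ depends on $Z_0$. For small $r$, it follows that
$$I_T(r)=\sum_{0\le n<T}\Big(r-c\big(\|u+n\sqrt2\|/\sqrt3\big)^\beta\Big)_+^2+\OH(r^2)
=\frac{4\sqrt3\,\beta^2\,Tr^{2+1/\beta}}{(\beta+1)(2\beta+1)c^{1/\beta}}+\OH(r^2\log T).$$
The last step uses Koksma's inequality, which bounds the error of an average by total variation times discrepancy, and the discrepancy bound $\OH(\log T/T)$ for $(n\sqrt2)$ \citep[Chapter 2]{KN74}. Hence
$$r_T\sim\left(\frac{(\beta+1)(2\beta+1)\,\sigma^2c^{1/\beta}}{2\sqrt3\,\beta^2}\,\frac{\log\log T}T\right)^{\beta/(2\beta+1)},$$
although $F_x(h)\asymp h^2$. Condition (\ref{S}) holds with $\kappa(h)=h$, so this constant is optimal even among stationary ergodic models.

\section{Application to conditional quantiles}\label{sec5}

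Take $\psi_y(Y)=\ind\{Y\le y\}$, so that $m_\psi(x,y)=F(y|x)$ is the conditional distribution function and $\sigma=1/2$ is admissible. The sets $A_k$ and the weights do not depend on $y$. Thus $\widetilde F_T(y|x):=\widetilde m_T(x,y)$ is a distribution function. For $\alpha\in(0,1)$, let $q_\alpha(x)$ and $\widetilde q_{T,\alpha}(x)$ be the $\alpha$-quantiles of $F(\cdot|x)$ and $\widetilde F_T(\cdot|x)$. Uniformity in $y$ costs nothing, even in the constant.

\begin{corollary}\label{cor2}
Assume (H3), and assume that (H1) and (H2$^*$) hold for all $y\in\R$ with the same constants and $\sigma=1/2$. Then
$$\limsup_{T\to\infty}r_T^{-1}\sup_{y\in\R}|\widetilde F_T(y|x)-F(y|x)|\le1\quad\text{a.s.}$$
If $F(\cdot|x)$ has a derivative $g>0$ at $q_\alpha(x)$, then $\limsup_T r_T^{-1}|\widetilde q_{T,\alpha}(x)-q_\alpha(x)|\le1/g$ a.s.
\end{corollary}

\section{Proofs}\label{secProofs}

The argument $y$ is omitted when it is fixed. Two lemmas are used repeatedly.

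\begin{lemma}\label{lem1}
\begin{itemize}
\item[(i)] $I_T(\lambda r)\ge\lambda^2I_T(r)$ for $\lambda\ge1$, and $I_T(r)\le I_{T+1}(r)\le I_T(r)+(1+1/\delta)r^2$.
\item[(ii)] $I_T(r)\ge(r-ch^\beta)_+^2N_T(h)$. If $r\le ch^\beta$, then $I_T(r)\le r^2N_T(h)$.
\item[(iii)] Under (H3), a.s.\ for large $T$, the difference $I_T(r)-2\sigma^2\ell(r)$ has the sign of $r-r_T$. Moreover $0<r_T\downarrow0$ and $r_{\lfloor T\rfloor}/r_T\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), note that $(\lambda r-\rho)_+\ge\lambda(r-\rho)_+$ and that a separated set has at most $1+1/\delta$ points in a unit interval. Part (ii) follows from the definitions.

The function $I_T$ is finite and convex, hence continuous, and it tends to $0$ at $0$. By (i), it is strictly increasing and unbounded once it is positive. Since $\ell\ge1$ is continuous and nonincreasing, the statement on signs follows. By (ii) and (H3), $I_T(r)\to\infty$ for each $r>0$, so $r_T\downarrow0$. Finally, for fixed $\lambda>1$ and large $T$,
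$$I_{\lfloor T\rfloor}(\lambda r_T)\ge\lambda^2\big(2\sigma^2\ell(r_T)-(1+1/\delta)r_T^2\big)>2\sigma^2\ell(\lambda r_T),$$
so that $r_T\le r_{\lfloor T\rfloor}<\lambda r_T$.
\end{proof}

The next lemma is a martingale inequality of Fuk--Nagaev type.

\begin{lemma}\label{lem2}
Let ${\cal H}_t=\G_t$ under (H2), or ${\cal H}_t=\G_t^*$ under (H2$^*$). Let $t_1\le t_2\le\cdots$ be $({\cal H}_t)$-stopping times with values in $\Q\cup\{\infty\}$, of which finitely many are finite. Suppose that $D_{t_i}\le h_0$ and $t_{i+1}>t_i+\delta$ whenever $t_i<\infty$. Let $w_i$ be ${\cal H}_{t_i}$-measurable and zero if $t_i=\infty$. Suppose that $0\le w_i\le w$ and $\sum_iw_i^2\le v$ for constants $w,v$. Then, for $z>0$,
$$\PR\Big(\Big|\sum_iw_i\eps_{t_i}\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2\sigma^2v}+\Lambda\Big)+2\Lambda,
\qquad\Lambda=M\Big(\frac z{\sigma^2v}\Big)^qw^{q-2}v .$$
\end{lemma}

\begin{proof}
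Each $t_i$ takes countably many values, so the three moment conditions hold for $\eps_{t_i}$ given ${\cal H}_{t_i}$ on $\{t_i<\infty\}$. Put $\lambda=z/(\sigma^2v)$ and $\xi_i=\lambda w_i\eps_{t_i}$. Since $t_i<t_{i+1}-\delta$ when $t_i$ is finite, $\xi_i$ is ${\cal H}_{t_{i+1}}$-measurable. Because $q\le3$, we have $e^u\ind\{u\le1\}\le1+u+u^2/2+|u|^q$ for all real $u$. Hence
$$\E\big(e^{\xi_i}\ind\{\xi_i\le1\}\mid{\cal H}_{t_i}\big)\le e^{\gamma_i},\qquad\gamma_i=\lambda^2\sigma^2w_i^2/2+M\lambda^qw_i^q .$$
The products $\prod_{i\le n}e^{\xi_i-\gamma_i}\ind\{\xi_i\le1\}$ form a nonnegative supermartingale, whose limit has mean at most $1$. Also $\sum_i\gamma_i\le\lambda^2\sigma^2v/2+\Lambda$. Markov's inequality gives
$$\PR\Big(\sum_i\xi_i\ge\lambda z,\ \max_i\xi_i\le1\Big)\le\exp\Big(-\frac{z^2}{2\sigma^2v}+\Lambda\Big),
\qquad\PR(\max_i\xi_i>1)\le\sum_i\E|\xi_i|^q\le\Lambda .$$
The same argument applies to $-\eps$.
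\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{lem1}(iii), for large $T$ we have $T_k\le T$ if and only if $s_k>r_{\lfloor T\rfloor}$. Thus $s_{k(T)+1}\le r_{\lfloor T\rfloor}<s_{k(T)}$. Since $s_{k+1}/s_k\to1$, we get $k(T)\to\infty$ and $s_{k(T)}\sim r_T$.

Put $W_k=\sum_{A_k}w_{k,t}$ and $Q_k=\sum_{A_k}w_{k,t}\eps_t$. For $t\in A_k$, condition (H1) gives $|m(X_t)-m(x)|\le\rho_t=s_k-w_{k,t}$. So, with $k=k(T)$,
\begin{equation}\label{decomp}
|\widetilde m_T(x)-m(x)|\le s_k+\frac{|Q_k|-V_k}{W_k},\qquad\text{where }V_k\le s_kW_k .
\end{equation}

Fix $\eta>0$. The ordered points of $A_k$ are $\D$-measurable, hence are $(\G_t^*)$-stopping times. They satisfy $D_t\le h_0$ once $s_k\le ch_0^\beta$. Apply Lemma \ref{lem2} with $w=s_k$, $v=2\sigma^2\ell(s_k)+1$ and $z=2(1+\eta)\sigma^2\ell(s_k)$. By (\ref{Vk}) and $\ell(s_k)\sim\log k$,
$$\PR\big(|Q_k|>(1+\eta)V_k\big)\le k^{-(1+\eta)^2+o(1)}+\OH(s_k^{q-2}\log k).$$
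This is summable. By the Borel--Cantelli lemma and (\ref{decomp}), the error is a.s.\ eventually at most $(1+\eta)s_{k(T)}$. Let $\eta\downarrow0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
As in \cite{DH24}, we encode $m(x)$ by an infinite sequence of signs and reduce estimation to successive tests. Each sign is hidden in a Brownian motion whose clock is the running value of a packing problem like (\ref{info}). This is a continuous time Gaussian form of the duality between weighted independent sets and clique covers in interval graphs \citep{Fr76}, in the spirit of the orthonormal representations of \cite{Lo79}.

We treat (i) and (ii) together. By right-continuity, the value of $I_T(r)$ does not change if real instants are allowed in (\ref{info}).

\medskip\noindent{\it Step 1: the operators.}
For $l\ge1$ put $b_l=\exp(-l(\log l)^2)$. Then $\ell(b_l)\sim\log l$, and $b_{l+1}/b_l$ tends to zero faster than any power of $1/l$. For $\theta\in\{-1,1\}^{\mathbb N}$ define
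$$G_l(u)=\big(b_l-\max(u,b_{l+1})\big)_+,\qquad m_\theta(x')=\sum_{l\ge1}\theta_lG_l\big(c\,d(x,x')^\beta\big).$$
The $G_l$ vary on disjoint intervals, so $\sum_l\theta_lG_l$ is $1$-Lipschitz. Therefore $m_\theta$ satisfies (H1), and the triangle inequality gives the global H\"older condition when $\beta\le1$. Put $g_l(t)=G_l(\rho_t)\le(b_l-\rho_t)_+$. When $\zeta_t=1$ we have $m_\theta(X_t)=\sum_l\theta_lg_l(t)$.

\medskip\noindent{\it Step 2: the testing times.}
Let $\tau_0=0$. For $k\ge1$, let $\tau_k$ be the largest integer $n\ge0$ with
\begin{equation}\label{tau}
I_n(b_k)\le2\sigma^2(1-\eta)^2\ell(b_k).
\end{equation}
By (H3) it is finite. The sequence $(\tau_k)$ is nondecreasing and tends to infinity. Maximality and Lemma \ref{lem1}(i) give $I_{\tau_k}(b_k)\ge2\sigma^2(1-\eta)^2\ell(b_k)-o(1)$. Using that lemma with $\lambda=1/(1-2\eta)$, we obtain $I_{\tau_k}(\lambda b_k)\ge2\sigma^2\ell(\lambda b_k)$ for large $k$. Hence, for large $k$,
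\begin{equation}\label{rtau}
b_k<r_{\tau_k}\le b_k/(1-2\eta).
\end{equation}

\medskip\noindent{\it Step 3: sharing the variance among the signs.}
Define pairwise disjoint sets of instants by
$$J_l=[\tau_{l-1},\tau_l)\ \text{ in case (i)},\qquad J_l=\{t\in\R:b_{l+1}\le\rho_t<b_l\}\ \text{ in case (ii)}.$$
Let $v_l(t)=1-\eta$ for $t\in J_l$, and $v_l(t)=\eta/(2l^2)$ otherwise. Then $\sum_lv_l(t)\le1$. For an interval $J$, put
$$f_l(t)=\frac{g_l(t)^2}{\sigma^2v_l(t)},\qquad
\Pi_l(J)=\sup\Big\{\sum_{t\in A}f_l(t):A\subset J\text{ separated}\Big\},\qquad\Pi_l(\emptyset)=0 .$$
In both cases $f_l(t)\le\liminf_{s\downarrow t}f_l(s)$. So the supremum may be restricted to sets made of rational points and the right endpoint of $J$, and all the processes below are jointly measurable. Note that $\sup_tf_l(t)\le2l^2b_l^2/(\eta\sigma^2)\to0$. We claim that, a.s.,
\begin{equation}\label{clock}
\Pi_k([0,\tau_k))\le2(1-\eta)\ell(b_k)+o(1).
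\end{equation}
By (\ref{tau}), the points of a separated set that lie in $J_k$ contribute at most $2(1-\eta)\ell(b_k)$. The other points contribute at most $2k^2\Xi_k/(\eta\sigma^2)$, where $\Xi_k$ is the supremum of $\sum_Ag_k(t)^2$ over separated $A\subset[0,\tau_k)\setminus J_k$. It remains to show that $k^2\Xi_k\to0$.

In case (i), Lemma \ref{lem1}(i) and (\ref{tau}) give
$$\Xi_k\le I_{\tau_{k-1}}(b_k)\le(b_k/b_{k-1})^2\,2\sigma^2\ell(b_{k-1})=o(k^{-2}).$$

In case (ii), define $h_k$ by $ch_k^\beta=b_k$. A point outside $J_k$ with $g_k(t)>0$ has $D_t<h_{k+1}$. By right-continuity, $\Xi_k\le b_k^2N_{\tau_k}(h_{k+1})$. For large $k$ put
$$h_k'=h_k/k,\qquad S_k=\frac{\ell(h_k')}{(h_k')^{2\beta}\kappa(h_k')} .$$
Then $S_k\to\infty$ and $R_{S_k}(\kappa)\le2(h_k')^\beta=o(b_k)$. By (\ref{S}) and (\ref{rtau}), eventually $r_{S_k}<b_k<r_{\tau_k}$, so $\tau_k<S_k$. Splitting $[0,S_k)$ into unit intervals and using stationarity and (\ref{S}), we get
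$$\E\big[k^2b_k^2N_{S_k}(h_{k+1})\big]\le2Ck^2b_k^2S_k\kappa(h_{k+1})
=\OH\Big(k^{2+2\beta}(\log k)\,(kh_{k+1}/h_k)^a\Big).$$
This is summable, so $k^2\Xi_k\to0$ a.s. The claim (\ref{clock}) is proved.

\medskip\noindent{\it Step 4: the noise.}
For each $l$ we choose a set $\Gamma_l$ of restart times. In case (i), let $\Gamma_l=\{0\}$. In case (ii), let the $\Gamma_l$ be independent Poisson processes on $\R$, independent of the design, with positive intensities so small that $\PR(\Gamma_l\cap(0,\tau_l]\ne\emptyset)\le2^{-l}$. Let $\D^+$ be generated by the design and all the $\Gamma_l$.

Attach an independent standard Brownian motion $B_{l,o}$ to each $o\in\Gamma_l$, and let $B$ be a further independent two-sided Brownian motion. Given $t$, let $o$ be the last point of $\Gamma_l$ not exceeding $t$, and put
$$a_l^-(t)=\Pi_l([o,t-\delta)),\qquad a_l^+(t)=\Pi_l([o,t]).$$
Adding $t$ to a separated subset of $[o,t-\delta)$ keeps it separated. Therefore
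\begin{equation}\label{dual}
a_l^+(t)-a_l^-(t)\ge f_l(t),\qquad\text{and}\qquad a_l^+(s)\le a_l^-(t)\ \text{ for }o\le s<t-\delta .
\end{equation}
Define, with terms equal to zero when $g_l(t)=0$,
$$\eps_{l,t}=g_l(t)\,\frac{B_{l,o}(a_l^+(t))-B_{l,o}(a_l^-(t))}{a_l^+(t)-a_l^-(t)},\qquad
\Sigma_t=\sum_l\frac{g_l(t)^2}{a_l^+(t)-a_l^-(t)} .$$
The first inequality in (\ref{dual}) gives $\Sigma_t\le\sigma^2\sum_lv_l(t)\le\sigma^2$. Set
\begin{equation}\label{model}
Y_t=m_\theta(X_t)+\sum_l\eps_{l,t}+\sqrt{(\sigma^2-\Sigma_t)/\delta}\ \big(B(t)-B(t-\delta)\big),
\end{equation}
with $Y_t=0$ wherever the series diverges.

For fixed $t$ and given $\D^+$, the $\eps_{l,t}$ are independent centred Gaussian variables with total variance $\Sigma_t$. So the series converges a.s., and $\eps_t=Y_t-m_\theta(X_t)$ is conditionally ${\cal N}(0,\sigma^2)$. By the second inequality in (\ref{dual}), the Brownian increments that make up $\eps_t$ are disjoint from those that make up $(\eps_s)_{s<t-\delta}$. Hence $\eps_t$ is independent of $\G_t^*$, and (\ref{model}) belongs to ${\cal M}$ for each $\theta$.

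In case (ii) the construction commutes with time shifts. The marked Poisson processes and the increments of $B$ form a mixing flow independent of the design. The product of an ergodic flow and a mixing flow is ergodic, and $(X,Y,\zeta)$ is a factor of this product. It is therefore stationary and ergodic for each $\theta$.

\medskip\noindent{\it Step 5: what the data reveal.}
Let the $\theta_l$ be independent uniform signs, independent of everything else. From now on we condition on $\D^+$ and $B$. By the Borel--Cantelli lemma, there is a $\D^+$-measurable index $k_0$ such that $\Gamma_l\cap(0,\tau_l]=\emptyset$ for all $l\ge k_0$. For such $l$, a single restart time $o$ serves all $t\in[0,\tau_l]$. Put $L_l=a_l^+(\tau_l)-a_l^-(0)$ and
$$U_l(u)=\theta_lu+B_{l,o}(a_l^-(0)+u)-B_{l,o}(a_l^-(0)),\qquad0\le u\le L_l .$$
A separated set has at most one point in $[-\delta,0)$. So (\ref{clock}) gives
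\begin{equation}\label{Lk}
L_l\le\Pi_l([0,\tau_l))+2\sup_tf_l(t)\le(2(1-\eta)+o(1))\log l .
\end{equation}

Let ${\cal K}_k$ be generated by all the paths $U_l$, $l\ge k_0$, and by the $\theta_l$ and $B_{l,o}$ with $l\le k$ and $o\in\Gamma_l$. Let $l\ge k\ge k_0$ and $0\le t\le\tau_k$. Then $t\le\tau_l$, and $\theta_lg_l(t)+\eps_{l,t}$ is $g_l(t)$ times a difference quotient of $U_l$. By (\ref{model}), the whole path $(\zeta_tY_t)_{0\le t\le\tau_k}$ is determined by ${\cal K}_{k-1}$. Thus $\widehat m_{\tau_k}$ is ${\cal K}_{k-1}$-measurable.

By independence across $l$, the law of $\theta_k$ given ${\cal K}_{k-1}$ is its law given $U_k$. By the Cameron--Martin formula, this law gives $\pm1$ masses proportional to $\exp(\pm U_k(L_k))$. The smaller mass is
$$p_k=\big(1+e^{2|U_k(L_k)|}\big)^{-1}.$$
The $p_k$ are independent. The mean of $p_k$ is the Bayes error for testing ${\cal N}(L_k,L_k)$ against ${\cal N}(-L_k,L_k)$, namely $\Phi(-\sqrt{L_k})$, where $\Phi$ is the standard normal distribution function. By (\ref{Lk}), this mean is at least $k^{-(1-\eta)+o(1)}$. Independent variables in $[0,1]$ whose means have a divergent sum have an a.s.\ divergent sum. Hence $\sum_kp_k=\infty$ a.s.

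\medskip\noindent{\it Step 6: infinitely many errors.}
Put $\mu_k=\sum_{l<k}\theta_l(b_l-b_{l+1})$ and $E_k=\{\theta_k(\widehat m_{\tau_k}-\mu_k)\le0\}$. For $k\ge k_0$ we have $E_k\in{\cal K}_k$ and $\PR(E_k\mid{\cal K}_{k-1})\ge p_k$. L\'evy's extension of the Borel--Cantelli lemma \citep[Chapter 2]{HH80} states that adapted events occur infinitely often a.s.\ on the set where their conditional probabilities have a divergent sum. So infinitely many $E_k$ occur a.s.

Since $m_\theta(x)=\sum_l\theta_l(b_l-b_{l+1})$, we have $\theta_k(m_\theta(x)-\mu_k)\ge b_k-2b_{k+1}$. On $E_k$, this and (\ref{rtau}) give, for large $k$,
$$|\widehat m_{\tau_k}-m_\theta(x)|\ge b_k-2b_{k+1}\ge(1-2\eta-o(1))\,r_{\tau_k}.$$
The conclusion of the theorem thus holds a.s.\ under the joint law of $\theta$ and the data. By Fubini's theorem, it holds a.s.\ for almost every fixed $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
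{\it The grid.} For $i\ge0$, choose a finite set $\TT^i$ of rationals in the block $[i\delta,(i+1)\delta)$ such that the following has probability at least $1-2^{-i}$: for every $k\le i$, if the block contains a rational $t$ with $D_t\le u_k$, then so does $\TT^i$. This is possible by exhausting the rationals of the block. Let $\TT_0=\bigcup_i\TT^i$. A.s., the property holds for all $i$ from some $i_0$ on.

A separated set has at most one point in each block. Every $t\in\TT\cap[0,T]$ with $D_t\le u_k$ lies in one of the $n_k(T)$ intervals $[t_{k,i},t_{k,i}+\delta]$, and each of these meets two blocks. Hence
\begin{equation}\label{count}
2n_k(T)\ge N_T(u_k)-k-i_0-1\qquad\text{for all }k\text{ and }T .
\end{equation}
In particular $n_k(T)\to\infty$ for each $k$.

\medskip\noindent{\it The noise.} For $j\ge2$ and $u_k\le h_0$, Lemma \ref{lem2} with $w=1$ and $v=2^j$ gives, uniformly in $k$,
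$$\PR\Big(\Big|2^{-j}\sum_{i\le2^j}\eps_{t_{k,i}}\Big|\ge e_j\Big)=\OH\big(j^{-9/2}+2^{-j(q/2-1)}(\log j)^{q/2}\big).$$
The sum over all pairs $(k,j)$ with $k\le j^3$ is finite, so a.s.\ only finitely many of these events occur. For each fixed $k$, $j_k\to\infty$ as $T\to\infty$. Consequently, for large $T$ and every active $k$ with $u_k\le h_0$, the centre of $C_k$ is within $cu_k^\beta+e_{j_k}$ of $m(x)$.

\medskip\noindent{\it The projections.} Fix such a $k$. After projection on $C_k$, the error is at most $cu_k^\beta+2e_{j_k}$. Every later active interval $C_l$ contains a point within $cu_l^\beta\le cu_k^\beta$ of $m(x)$. The projection of a number on $C_l$ lies between that number and this point, so the error bound is preserved. Thus
\begin{equation}\label{oracle}
|\check m_T(x)-m(x)|\le cu_k^\beta+2e_{j_k}.
\end{equation}

Now let $k$ be the largest index with $cu_k^\beta\ge r_T$. Then $cu_k^\beta\sim r_T$ and $k=\OH(\log^2(1/r_T))$. Lemma \ref{lem1} gives $N_T(u_k)\ge2\sigma^2\ell(r_T)/r_T^2$. By (\ref{count}),
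$$2^{j_k}\ge\frac{n_k(T)}2\ge(1-o(1))\frac{\sigma^2\ell(r_T)}{2r_T^2}.$$
So $k$ is active for large $T$. The function $n\mapsto n^{-1}\log\log_2n$ is eventually decreasing, whence $e_{j_k}^2\le(18+o(1))r_T^2$. The result follows from (\ref{oracle}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
Let $A$ be a maximal separated subset of $\{s\in\Q\cap[0,T):D_s\le h\}$. Every point of the latter set is within $\delta$ of $A$. So $\{t\in[\delta,T]:\chi_t(h)=1\}\subset A+[-\delta,2\delta]$, and
\begin{equation}\label{cover}
\int_\delta^T\chi_t(h)\,dt\le3\delta N_T(h).
\end{equation}
Since $1-e^{-1}>1/2$, we have $\E[\exp(P_t(h)/2-\chi_t(h))\mid\F_{t-\delta}]\le1$. Iterate this along $t=s+j\delta\le T$, $j\ge1$. Then average over $s\in[0,\delta)$ and use Jensen's inequality, to obtain
\begin{equation}\label{expo}
\E\exp\Big(\frac1\delta\int_\delta^T\big(P_t(h)/2-\chi_t(h)\big)dt\Big)\le1 .
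\end{equation}

In this proof let $h_k=2^{-k}$ and $S_k=\ell(h_k)/(h_k^{2\beta}\kappa(h_k))$, which increases to infinity. By (\ref{cover}), (\ref{expo}), Markov's inequality and the Borel--Cantelli lemma, a.s.\ for large $k$,
$$3\delta N_{S_k}(h_k)\ge\frac12\int_\delta^{S_k}P_t(h_k)\,dt-\delta k .$$
Now $S_k\kappa(h_k)=\ell(h_k)4^{\beta k}$ grows faster than $k$. By (H4), there is a random $\gamma>0$ with $N_{S_k}(h_k)\ge\gamma\ell(h_k)h_k^{-2\beta}$ for large $k$. This implies (H3). For $K\ge2c$, Lemma \ref{lem1}(ii) gives $I_{S_k}(Kh_k^\beta)\ge K^2\gamma\ell(h_k)/4$. Since $\ell(Kh_k^\beta)\sim\ell(h_k)$, a large enough random $K$ gives $r_{S_k}\le Kh_k^\beta$ for large $k$.

Let $S_k\le T<S_{k+1}$, so that $r_T\le2^\beta Kh_{k+1}^\beta$. If $h\ge h_{k+1}$, then $h^\beta\ge h_{k+1}^\beta$. If $h<h_{k+1}$, then
$$\frac{\ell(h)}{T\kappa(h)}\ge\frac{\ell(h_{k+1})}{S_{k+1}\kappa(h_{k+1})}=h_{k+1}^{2\beta}.$$
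Hence $R_T(\kappa)\ge h_{k+1}^\beta$, which proves the first assertion. Finally, $T\ge4^{\beta k}/\kappa(1)$ gives $\log\log T\ge\ell(h_{k+1})/2$ for large $k$. So the last display holds, up to a factor $2$, with $\log\log T$ in place of $\ell(h)$.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor1}.} The bound follows from Theorem \ref{thm3} and Proposition \ref{prop1}. The statement on the assumptions is part (ii) of the next lemma. \hfill$\Box$

\begin{lemma}\label{lem3}
\begin{itemize}
\item[(i)] A stationary ergodic design with $\PR(D_0\le h)>0$ for all $h>0$ satisfies (H3).
\item[(ii)] For a stationary process with $p(x)f(x)>0$, conditions (A2)--(A3) of \cite{CL21} imply (H1), (H2) for some $\sigma$, and (H4) with $\kappa=F_x$. They therefore imply (H3).
\end{itemize}
\end{lemma}

\begin{proof}
The process $\ind\{D_t\le h\}$ is measurable and stationary, hence continuous in probability. For fixed $t\ge\delta$, it therefore converges a.s.\ along some sequence of rationals increasing to $t$. This gives $\chi_t(h)\ge\ind\{D_t\le h\}$ a.s. Part (i) follows from Fubini's theorem, the ergodic theorem and (\ref{cover}).

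For (ii) we use the notation of \cite{CL21}. Condition (A3)(ii) gives (H1). By (A3)(iv), $\zeta_t$ and $Y_t$ are independent given ${\cal S}^1_{t,\delta}$. So (A3)(i) and (A3)(iii), at $r=t$, remain true when one conditions on ${\cal S}^1_{t,\delta}\vee\sigma(\zeta_t)$, which contains $\G_t$. The conditional moments $W_2$ and $W_3$ are continuous at $x$, hence bounded near $x$. This gives (H2).

Finally, by (A3)(iv) and (A2)(ii),
$$P_t(h)\ge\E\big(p(X_t)\ind\{d(x,X_t)\le h\}\mid\F_{t-\delta}\big)
\ge(p(x)-o(1))\big(\phi(h)f_{t,t-\delta}(x)+g_{t,t-\delta,x}(h)\big),$$
where the $o(1)$ depends on $h$ only. By (A2)(ii)--(iii), the time average of the right side is $(p(x)f(x)+o(1))\phi(h)$ as $T\to\infty$ and $h\to0$. Since $F_x(h)\sim f(x)\phi(h)$, this gives (H4).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Let $k$ be so large that $s_k\le ch_0^\beta$. Condition successively on $\G_t^*$ at the points of $A_k$, from the last to the first. This shows that, given $\D$, the variables $(Y_t)_{t\in A_k}$ are independent with distribution functions $F(\cdot|X_t)$. Put
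$$Q_k^*=\sup_{y\in\R}\Big|\sum_{t\in A_k}w_{k,t}\big(\ind\{Y_t\le y\}-F(y|X_t)\big)\Big| .$$
Symmetrization with independent signs bounds $\E(Q_k^*\mid\D)$ by twice the expected largest absolute partial sum of the signed weights, taken in the order of the $Y_t$. Doob's inequality then gives $\E(Q_k^*\mid\D)\le4\sqrt{V_k}$.

Changing $Y_t$ changes $Q_k^*$ by at most $w_{k,t}$. The inequality of \cite{M89} states that a function of independent variables with differences bounded by $c_i$ exceeds its mean by $z$ with probability at most $\exp(-2z^2/\sum_ic_i^2)$. Since $V_k>\ell(s_k)/2$, for $\eta>0$ we get
$$\PR\big(Q_k^*>4\sqrt{V_k}+(1+\eta)V_k\mid\D\big)\le e^{-2(1+\eta)^2V_k}\le e^{-(1+\eta)^2\ell(s_k)} .$$
This is summable and $V_k\to\infty$, so $\limsup_kQ_k^*/V_k\le1$ a.s. The first assertion follows from (\ref{decomp}), which holds for all $y$ at once.

For the second assertion, put $y_\pm=q_\alpha(x)\pm(1+\eta)r_T/g$. Then $F(y_\pm|x)=\alpha\pm(1+\eta+o(1))r_T$. By the first assertion, $\widetilde F_T(y_-|x)<\alpha<\widetilde F_T(y_+|x)$ for large $T$. Hence $y_-\le\widetilde q_{T,\alpha}(x)\le y_+$, and we let $\eta\downarrow0$.
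\end{proof}

\end{document}
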